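# The Exact Stepsize Condition for the Inertial Popov Method on Strongly Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial Popov subgradient extragradient method is known to solve strongly pseudomonotone Lipschitz-type equilibrium problems when its stepsizes decrease to zero and are non-summable, and its inertial factors are non-decreasing with supremum below $\sqrt5-2$. We determine how far these hypotheses can be relaxed. Let the stepsizes $\lambda_n>0$ and the inertial factors $\vartheta_n\ge0$ be fixed in advance, with $\sup\vartheta_n<1/3$. The method converges to the solution of every solvable problem in this class if and only if
$$\sum_{k\le n}\log(1+\lambda_k^2)=o\Big(\sum_{k\le n}\log(1+\lambda_k)\Big).$$
Neither sequence has to be monotone, and the stepsizes may be unbounded. If the condition fails, the method fails on a strongly monotone linear problem in the plane. If it holds, we find the exact leading exponent of the worst-case error. Finally, for each constant inertial factor in $(1/3,1)$, we construct a finite-dimensional strongly monotone problem and non-monotone stepsizes of order $1/n$ for which the iterates grow exponentially. Sufficiency at the value $1/3$ itself is left open.

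**Keywords:** equilibrium problem; strongly pseudomonotone bifunction; Lipschitz-type condition; inertial method; stepsize sequence; lower bound

## 1. Introduction

The equilibrium problem of Blum and Oettli [1] contains variational inequalities, saddle point problems and Nash games as special cases. Many of its algorithms descend from Popov's method [2], which Lyashko and Semenov [3] extended to bifunctions. In [4,5], one of the two subproblems of each iteration is solved over a half-space. The stepsizes of these methods depend on the Lipschitz-type constants of the bifunction.

Under strong pseudomonotonicity, the constants need not be known. Khanh and Vuong [6], for variational inequalities, and Hieu [7,8], for equilibrium problems, proved strong convergence with stepsizes satisfying
$$\text{(T1)}\quad\lambda_n\to0,\qquad\qquad\text{(T2)}\quad\sum_n\lambda_n=\infty .$$
Hieu [9] added non-decreasing inertial factors with supremum below $1/3$, the bound of Alvarez and Attouch [10], to a method with one subproblem and a stronger Lipschitz-type condition. Rehman, Kumam, Shutaywi, Alreshidi and Kumam [11, Theorem 2] treated the inertial Popov subgradient extragradient method. They assume (T1), (T2), non-increasing stepsizes, and non-decreasing inertial factors with supremum below $\sqrt5-2$. Their experiments suggest that the stepsize sequence governs the rate.

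These conditions are only sufficient. A sharp constant stepsize is available for related reflection methods when the Lipschitz constant is known [12]. Variable stepsizes are more delicate, since occasional long steps can accelerate extragradient methods on some min-max problems [13]. We therefore ask which stepsize sequences make the method of [11] converge on its whole problem class, and how fast. We prove the following.

1. If $\sup\vartheta_n<1/3$, the condition in the abstract is sufficient (Theorem 1).
2. If $\sup\vartheta_n<1$, it is necessary, even for linear problems in the plane (Theorem 2). This also applies to the iterations of [7–9].
3. Under the hypotheses of item 1, the leading exponent in our error estimate is attained (Theorem 3).
4. The bound $1/3$ cannot be increased, either in Theorem 1 or in [9, Theorem 4.1] (Theorem 4).

The ratio $\sum\lambda_k^2/\sum\lambda_k$ is familiar from upper bounds for the subgradient method [14]. For the projection method without inertia, its necessity can be seen from rotations, which every step expands. That argument fails for Popov's method, because short steps damp rotations and the iteration matrices do not commute. We use the Phragmén–Lindelöf principle instead. Studying linear iterations through polynomials and potential theory is a classical idea [15]. The weights in our energy function are those of Attouch and Cabot [16], and the construction of a convex function from ordered points in Section 5 is in the spirit of Afriat [17].

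Section 2 collects definitions and tools. Section 3 states the algorithm and proves sufficiency. Sections 4 and 5 contain the lower bounds. Section 6 treats variational inequalities, and Section 7 gives examples.

## 2. Background

Let $K$ be a non-empty closed convex subset of a real Hilbert space $\mathbb E$, and let $f:\mathbb E\times\mathbb E\to\mathbb R$. We write $N_K$ for the normal cone of $K$ and $\partial_2f$ for the subdifferential in the second variable.

**Definition 1.** [1] A point $\xi^*\in K$ solves the *equilibrium problem* if $f(\xi^*,v)\ge0$ for all $v\in K$.

**Definition 2.** The bifunction $f$ is

1. *strongly pseudomonotone* on $K$ with modulus $\gamma>0$ if, for $u,v\in K$, the inequality $f(u,v)\ge0$ implies $f(v,u)\le-\gamma\|u-v\|^2$;
2. *strongly monotone* on $K$ with modulus $\gamma>0$ if $f(u,v)+f(v,u)\le-\gamma\|u-v\|^2$ for $u,v\in K$, which implies property 1;
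3. of *Lipschitz type* on $\mathbb E$ with constants $L_1,L_2>0$ if
$$f(u,w)\le f(u,v)+f(v,w)+L_1\|u-v\|^2+L_2\|v-w\|^2\qquad\forall u,v,w\in\mathbb E .$$

We need two standard facts about subharmonic functions.

**Lemma 1.** [18, Sections 3.2 and 3.4] *Let $h_n$ be subharmonic on $\mathbb C$ and locally uniformly bounded above, and let $h=\limsup h_n$. The upper semicontinuous regularization $h^*\ge h$ is subharmonic (possibly $\equiv-\infty$) and equals $h$ outside a Borel polar set. Such a set has zero area and meets each line in a set of zero length.*

**Lemma 2** (Phragmén–Lindelöf). [18, Section 2.3] *Let $h$ be subharmonic on $\{\operatorname{Re}s>0\}$, with $h(s)\le a+b|s|$ for some constants $a,b$. Suppose that $\limsup_{s\to\zeta}h(s)\le0$ for every $\zeta\in i\mathbb R$, and that $\limsup_{r\to+\infty}h(r)/r\le\alpha$. Then $h(s)\le\alpha\operatorname{Re}s$.*

## 3. Inertial Popov Algorithm with Arbitrary Stepsizes

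Throughout, $\lambda_n>0$ and $0\le\vartheta_n\le\vartheta<1$ for $n\ge0$. The following method is Algorithm 2 of [11], without its restrictions on these sequences.

---

**Algorithm 1** (Inertial Popov subgradient extragradient algorithm)

**Initialization:** Take $u_{-1},u_0,v_0\in\mathbb E$, and write $\rho_n=u_n+\vartheta_n(u_n-u_{n-1})$. Compute
$$u_1=\arg\min_{y\in K}\{\lambda_0f(v_0,y)+\tfrac12\|\rho_0-y\|^2\}.$$

**Iterative steps:** For $n\ge1$:

**Step 1:** Compute $v_n=\arg\min_{y\in K}\{\lambda_nf(v_{n-1},y)+\frac12\|\rho_n-y\|^2\}$.

**Step 2:** Take $\omega_{n-1}\in\partial_2f(v_{n-1},v_n)$ with $\rho_n-\lambda_n\omega_{n-1}-v_n\in N_K(v_n)$, and set
$$H_n=\{y\in\mathbb E:\langle\rho_n-\lambda_n\omega_{n-1}-v_n,\,y-v_n\rangle\le0\}.$$

**Step 3:** Compute $u_{n+1}=\arg\min_{y\in H_n}\{\lambda_nf(v_n,y)+\frac12\|\rho_n-y\|^2\}$.

---

**Assumption 1.**

- (B1) $f(u,u)=0$ on $K$, and $f$ is strongly pseudomonotone on $K$ with modulus $\gamma$.
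- (B2) $f$ is of Lipschitz type on $\mathbb E$ with constants $L_1,L_2$.
- (B3) $f(u,\cdot)$ is convex and subdifferentiable on $\mathbb E$ for each $u\in\mathbb E$.
- (B4) A solution $\xi^*$ exists. It is unique by (B1).

The optimality condition of Step 1 supplies the subgradient in Step 2. This choice ensures $K\subset H_n$, which the proofs in [11] also use. The definition of $H_n$ and the optimality condition of Step 3 give, for all $y\in H_n$,
$$\lambda_n[f(v_{n-1},y)-f(v_{n-1},v_n)]\ge\langle\rho_n-v_n,y-v_n\rangle,\tag{1}$$
$$\lambda_n[f(v_n,y)-f(v_n,u_{n+1})]\ge\langle\rho_n-u_{n+1},y-u_{n+1}\rangle.\tag{2}$$
We omit the stopping test of [11], which asks for $u_{n+1}=\rho_n$ and $v_n=v_{n-1}$. By (1) and (2), it can hold only when $v_n=\xi^*$.

Put
$$B=\frac1{1-\vartheta},\qquad t_n=1+\vartheta_{n+1}+\vartheta_{n+1}\vartheta_{n+2}+\cdots\in[1,B],\qquad\beta_n=\vartheta_nt_n,$$
so that $t_n=1+\beta_{n+1}$. Define
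$$S_n=\sum_{k=1}^n\log(1+\lambda_k),\qquad Q_n=\sum_{k=1}^n\log(1+\lambda_k^2),\qquad T_n=\sum_{k=1}^nt_k\log(1+\lambda_k).$$
Then $S_n\le T_n\le BS_n$. Our stepsize condition is
$$\lim_{n\to\infty}Q_n/S_n=0.\tag{S}$$
It forces $S_n\to\infty$, because $Q_n\ge Q_1>0$. For bounded stepsizes it is equivalent to $\sum_{k\le n}\lambda_k^2=o(\sum_{k\le n}\lambda_k)$, so it follows from (T1) and (T2).

In the rest of this section, Assumption 1 holds, and we translate so that $\xi^*=0$. The letter $C$ denotes positive constants that depend only on $\gamma,L_1,L_2,\vartheta$. Write
$$d_n=u_n-u_{n-1},\qquad e_n=u_{n+1}-v_n,\qquad D_n=v_n-v_{n-1}=d_{n+1}-e_n+e_{n-1},$$
$$p_n=u_n+\beta_nd_n,\qquad N_n=\big(\|u_n-\xi^*\|^2+\|d_n\|^2+\|e_{n-1}\|^2\big)^{1/2}.$$

**Lemma 3.** *For every $n\ge1$,*
$$\|e_n\|^2\le2\lambda_nL_1(1+2\lambda_nL_2)\|D_n\|^2,\tag{3}$$
$$\|u_{n+1}\|^2\le\|\rho_n\|^2-\|\rho_n-u_{n+1}\|^2-2\gamma\lambda_n\|v_n\|^2+r_n,\tag{4}$$
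*where $r_n=2\|\rho_n-u_{n+1}\|\|e_n\|+2\lambda_nL_1\|D_n\|^2+2\lambda_nL_2\|e_n\|^2$.*

**Proof.** Let $0<\tau\le1$ and $y=v_n+\tau e_n\in H_n$. Convexity gives $f(v_n,y)\le\tau f(v_n,u_{n+1})$. By (1) and (B2),
$$\tau\langle\rho_n-v_n,e_n\rangle\le\tau\lambda_nf(v_n,u_{n+1})+\lambda_nL_1\|D_n\|^2+\lambda_nL_2\tau^2\|e_n\|^2.\tag{5}$$
Taking $y=v_n$ in (2) gives $\lambda_nf(v_n,u_{n+1})\le\langle\rho_n-u_{n+1},e_n\rangle$. Hence
$$\tau(1-\lambda_nL_2\tau)\|e_n\|^2\le\lambda_nL_1\|D_n\|^2,$$
and the choice $\tau=1/(1+2\lambda_nL_2)$ proves (3).

Taking $y=0$ in (2) and using (B1), we get
$$2\lambda_nf(v_n,u_{n+1})\le\|\rho_n\|^2-\|u_{n+1}\|^2-\|\rho_n-u_{n+1}\|^2-2\gamma\lambda_n\|v_n\|^2 .$$
Insert this in (5) with $\tau=1$. Since $\langle\rho_n-v_n,e_n\rangle\ge-\|\rho_n-u_{n+1}\|\|e_n\|$, we obtain (4). □

The next lemma limits the effect of a step of any length.

**Lemma 4.** *For every $n\ge1$, we have $N_{n+1}\le C(1+\lambda_n)^2N_n$.*

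**Proof.** Suppose that $\|v_n\|>\|v_{n-1}\|$, and let $\|v_{n-1}\|/\|v_n\|<\tau\le1$. Since $\tau v_n\in K$, we have $f(\tau v_n,0)\le0$. Convexity and (B2) give
$$\begin{aligned}\tau[f(v_{n-1},0)-f(v_{n-1},v_n)]&\le f(v_{n-1},0)-f(v_{n-1},\tau v_n)\\&\le L_1\|v_{n-1}-\tau v_n\|^2+L_2\tau^2\|v_n\|^2\\&\le(4L_1+L_2)\tau^2\|v_n\|^2 .\end{aligned}$$
Divide by $\tau$ and let $\tau\downarrow\|v_{n-1}\|/\|v_n\|$. With $y=0$ in (1), this yields
$$\|v_n\|^2-\langle\rho_n,v_n\rangle\le\lambda_n(4L_1+L_2)\|v_{n-1}\|\|v_n\|.$$
Thus, whether or not $\|v_n\|>\|v_{n-1}\|$,
$$\|v_n\|\le\|\rho_n\|+\big(1+\lambda_n(4L_1+L_2)\big)\|v_{n-1}\|\le C(1+\lambda_n)N_n .$$
Now (3) gives $\|e_n\|\le C(1+\lambda_n)^2N_n$. The lemma follows from $u_{n+1}=v_n+e_n$. □

For short steps we use the energy
$$E_n=\|p_n\|^2+(\beta_n-\beta_n^2+c)\|d_n\|^2+c\|e_{n-1}\|^2,\qquad c=\frac{1-3\vartheta}{2(1-\vartheta)}.$$
If $\vartheta<1/3$, then $c>0$ and $0\le\beta_n<1/2$, so $C^{-1}N_n^2\le E_n\le CN_n^2$.

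**Lemma 5.** *Let $\vartheta<1/3$. There is $\bar\lambda\in(0,1]$, depending only on $\gamma,L_1,L_2,\vartheta$, such that for $n\ge1$ and $\lambda_n\le\bar\lambda$,*
$$E_{n+1}\le(1-2\gamma t_n\lambda_n+C\lambda_n^2)E_n .$$

**Proof.** Put $\phi_n=\|u_n\|^2$ and $\delta_n^2=\|d_n\|^2+\|d_{n+1}\|^2+\|e_{n-1}\|^2$. Expanding the squares gives
$$\begin{aligned}E_n&=\phi_n+\beta_n(\phi_n-\phi_{n-1})+(2\beta_n+c)\|d_n\|^2+c\|e_{n-1}\|^2,\\ \|\rho_n\|^2&=\phi_n+\vartheta_n(\phi_n-\phi_{n-1})+\vartheta_n(1+\vartheta_n)\|d_n\|^2,\\ \|\rho_n-u_{n+1}\|^2&\ge(1-\vartheta_n)\|d_{n+1}\|^2-\vartheta_n(1-\vartheta_n)\|d_n\|^2 .\end{aligned}$$
Therefore (4) implies
$$\phi_{n+1}-\phi_n\le\vartheta_n(\phi_n-\phi_{n-1})+2\vartheta_n\|d_n\|^2-(1-\vartheta_n)\|d_{n+1}\|^2-2\gamma\lambda_n\|v_n\|^2+r_n .$$
Multiply by $t_n=1+\beta_{n+1}$. Since $t_n(1-\vartheta_n)-2\beta_{n+1}=1-\beta_n-\beta_{n+1}\ge2c$, we obtain
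$$E_{n+1}-E_n\le-2\gamma t_n\lambda_n\|v_n\|^2-c\delta_n^2+c\|e_n\|^2+t_nr_n.\tag{6}$$

For small $\bar\lambda$, inequality (3) gives $\|e_n\|\le C\sqrt{\lambda_n}\|D_n\|\le\frac12\|D_n\|$. Then $\|D_n\|\le2(\|d_{n+1}\|+\|e_{n-1}\|)\le4\delta_n$. Also $\|\rho_n-u_{n+1}\|\le2\delta_n$. After decreasing $\bar\lambda$, we have
$$c\|e_n\|^2+t_nr_n\le C\sqrt{\lambda_n}\,\delta_n^2\le\tfrac c2\delta_n^2 .$$
Next, $p_n-v_n=\beta_nd_n-d_{n+1}+e_n$, so $\sqrt{E_n}\le\|v_n\|+C\delta_n$. Hence $\|v_n\|^2\ge E_n-C\delta_n\sqrt{E_n}$, and (6) becomes
$$E_{n+1}\le(1-2\gamma t_n\lambda_n)E_n+C\lambda_n\delta_n\sqrt{E_n}-\tfrac c2\delta_n^2 .$$
By Young's inequality, the last two terms sum to at most $C\lambda_n^2E_n$. □

**Theorem 1.** *Let Assumption 1 hold and let $0\le\vartheta_n\le\vartheta<1/3$. There is $C=C(\gamma,L_1,L_2,\vartheta)$ such that, for every positive stepsize sequence and all starting points,*
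$$N_{n+1}\le CN_1\exp(-\gamma T_n+CQ_n),\qquad n\ge1.\tag{7}$$
*If (S) holds, then $u_n$, $v_n$ and $\rho_n$ converge strongly to $\xi^*$, and*
$$\limsup_{n\to\infty}\frac{\log\|u_{n+1}-\xi^*\|}{T_n}\le-\gamma.\tag{8}$$

**Proof.** We claim that, for all $n\ge1$,
$$E_{n+1}\le E_n\exp\big(-2\gamma t_n\log(1+\lambda_n)+C\log(1+\lambda_n^2)\big).$$
For $\lambda_n\le\bar\lambda$ this follows from Lemma 5, since $\log(1+\lambda)\le\lambda$ and $\lambda^2\le2\log(1+\lambda^2)$ on $[0,1]$. For $\lambda_n>\bar\lambda$, Lemma 4 gives $E_{n+1}\le C(1+\lambda_n)^4E_n$. This suffices because $1+\log(1+\lambda)\le C\log(1+\lambda^2)$ on $[\bar\lambda,\infty)$.

Iterating the claim proves (7). Under (S), we have $T_n\to\infty$ and $Q_n=o(T_n)$, which gives the remaining statements. □

## 4. Necessity of the Stepsize Condition and the Exact Rate

Take $K=\mathbb E=\mathbb C\cong\mathbb R^2$, with $\langle u,v\rangle=\operatorname{Re}(u\bar v)$, and let
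$$f_z(u,v)=\langle zu,v-u\rangle,\qquad z\in\mathbb C .$$
If $\operatorname{Re}z>0$, then $f_z$ is strongly monotone and satisfies Assumption 1 with $\gamma=\operatorname{Re}z$, $L_1=L_2=|z|/2$ and $\xi^*=0$.

In this section we start from $u_{-1}=u_0=v_0=1$ and put $s=-z$. Algorithm 1 becomes
$$v_n=\rho_n+\lambda_nsv_{n-1}\quad(n\ge1),\qquad u_{n+1}=\rho_n+\lambda_nsv_n\quad(n\ge0).\tag{9}$$
By induction, $d_n,u_n,v_n$ are polynomials in $s$ with non-negative coefficients. Write $u_{n+1}=P_n(s)$. Then $P_n(0)=1$ and $|P_n(s)|\le P_n(|s|)$.

The admissible problems correspond to $\operatorname{Re}s<0$, where the terms of $P_n$ can cancel. We estimate $P_n$ on the positive axis, where they cannot, and then use Lemma 2 to connect the two half-planes.

**Lemma 6.** *For $s>0$,*
$$\log P_n(s)\le\log(1+B\lambda_0s)+\sum_{k=1}^nt_k\log(1+\lambda_ks+\lambda_k^2s^2),\tag{10}$$
$$\log P_n(s)\ge\sum_{k=1}^n\log(1+\lambda_ks),\tag{11}$$
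$$\log P_n(s)\ge\frac{s}{1+2B^2s}\sum_{k=1}^nt_k\min\{\lambda_k,1\}-\log(1+B^2s).\tag{12}$$

**Proof.** Put $x_k=\lambda_ks$. From $d_{k+1}=\vartheta_kd_k+x_kv_k$ we get
$$p_{k+1}=u_k+t_kd_{k+1}=p_k+t_kx_kv_k.\tag{13}$$
For $k\ge1$ we have $u_k\le\rho_k\le p_k$ and $\rho_k\le v_k$. Also $v_{k-1}\le u_k$. Indeed, this holds for $k=1$, and if it holds for $k$, then $u_{k+1}-v_k=x_k(v_k-v_{k-1})\ge0$. Consequently,
$$u_k\le v_k\le(1+x_k)p_k.\tag{14}$$
By (13), (14) and Bernoulli's inequality, $p_{k+1}\le(1+x_k+x_k^2)^{t_k}p_k$. Since $p_1\le1+B\lambda_0s$ and $u_{n+1}\le p_{n+1}$, this proves (10). The bound $u_{k+1}\ge(1+x_k)u_k$ proves (11).

For (12), put $\tilde x_k=s\min\{\lambda_k,1\}$ and define
$$\tilde u_1=1,\qquad\tilde d_1=0,\qquad\tilde d_{k+1}=\vartheta_k\tilde d_k+\tilde x_k\tilde u_k,\qquad\tilde u_{k+1}=\tilde u_k+\tilde d_{k+1}.$$
Induction with (14) gives $\tilde d_k\le d_k$ and $\tilde u_k\le u_k$. Since $\vartheta B+1=B$, another induction gives $\tilde d_k\le Bs\tilde u_k$. Hence $\tilde p_k=\tilde u_k+\beta_k\tilde d_k\le(1+B^2s)\tilde u_k$. As in (13), $\tilde p_{k+1}=\tilde p_k+t_k\tilde x_k\tilde u_k$. Using $\log(1+a)\ge a/(1+a)$ and $t_k\tilde x_k\le B^2s$, we find
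$$\log\frac{\tilde p_{k+1}}{\tilde p_k}\ge\log\Big(1+\frac{t_k\tilde x_k}{1+B^2s}\Big)\ge\frac{t_k\tilde x_k}{1+2B^2s}.$$
Summing over $k$ proves (12). □

Consider the probability measures
$$\mu_n=\frac1{T_n}\sum_{k=1}^nt_k\log(1+\lambda_k)\,\delta_{\lambda_k}$$
on the compact interval $[0,\infty]$, where $\delta_\lambda$ is the unit mass at $\lambda$. All integrands below are extended to $0$ and $\infty$ by continuity.

**Lemma 7.** *Suppose that $T_n\to\infty$ and that $\mu_n\to\mu$ weakly along an infinite set $I$ of indices. Put*
$$\alpha=\mu(\{0\}),\qquad h(s)=\limsup_{n\in I}\frac{\log|P_n(s)|}{T_n}.$$
*Then Lemma 1 applies to $h$. If $h\le0$ almost everywhere in $\{\operatorname{Re}s<0\}$, then $h^*(s)\le\alpha\operatorname{Re}s$ whenever $\operatorname{Re}s\ge0$.*

**Proof.** For $r\ge1$, let
$$A(r)=\int\frac{\log(1+\lambda r+\lambda^2r^2)}{\log(1+\lambda)}\,d\mu(\lambda).$$
The integrand equals $r$ at $\lambda=0$ and $2$ at $\lambda=\infty$. It is at most $2r$, because $1+\lambda r+\lambda^2r^2\le(1+\lambda r)^2\le(1+\lambda)^{2r}$. By (10), the subharmonic functions $T_n^{-1}\log|P_n|$ are locally uniformly bounded above, and $h\le A(r)$ on the disc $|s|\le r$. Thus
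$$h^*(s)\le A(|s|+1)\le2|s|+2 .$$
For each $\lambda\in(0,\infty]$, the integrand is $o(r)$ as $r\to\infty$. Dominated convergence gives $A(r)/r\to\alpha$.

Under the last hypothesis of the lemma, $h^*\le0$ almost everywhere in the open left half-plane. By the sub-mean inequality on discs, $h^*\le0$ everywhere in it. For $\varepsilon>0$, Lemma 2 therefore applies to $s\mapsto h^*(s-\varepsilon)$. It gives $h^*(s)\le\alpha(\operatorname{Re}s+\varepsilon)$ for $\operatorname{Re}s>-\varepsilon$. Let $\varepsilon\to0$. □

**Theorem 2.** *Let $0\le\vartheta_n\le\vartheta<1$, and suppose that (S) fails. There is a set of positive area in $\{\operatorname{Re}z>0\}$ such that, for each $z$ in it, the iterates $u_n$ of Algorithm 1 for $f_z$, started from $u_{-1}=u_0=v_0=1$, do not converge to the solution. If $\sum\lambda_n=\infty$, the set can be chosen so that*
$$\limsup_{n\to\infty}\frac{\log|u_{n+1}|}{T_n}>0,$$
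*and in particular the iterates are unbounded.*

**Proof.** First suppose that $\Lambda=\sum\lambda_n<\infty$. Non-negativity of the coefficients and (10) give
$$|P_n(s)-1|\le P_n(|s|)-1\le(1+B\lambda_0|s|)e^{2B\Lambda|s|}-1 .$$
For all small $|z|$, it follows that $|u_{n+1}|\ge1/2$ for every $n$.

Now suppose that $\sum\lambda_n=\infty$, so that $T_n\to\infty$. We have
$$\int\frac{\log(1+\lambda^2)}{\log(1+\lambda)}\,d\mu_n\ge\frac{Q_n}{BS_n},$$
and the integrand vanishes at $0$. Since (S) fails, some subsequence of $\mu_n$ converges weakly to a probability measure $\mu\ne\delta_0$. Define $h$ and $\alpha$ along this subsequence.

Assume that the conclusion is false. Then $h\le0$ almost everywhere in the left half-plane, and Lemma 7 gives $h(s)\le\alpha s$ for $s>0$. By (11),
$$\alpha s\ge\frac1B\int\frac{\log(1+\lambda s)}{\log(1+\lambda)}\,d\mu\ge\frac{\mu(\{\infty\})}B .$$
Letting $s\downarrow0$ shows that $\mu(\{\infty\})=0$. By (12),
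$$\alpha s\ge\frac s{1+2B^2s}\Big(\alpha+\int_{(0,\infty)}\frac{\min\{\lambda,1\}}{\log(1+\lambda)}\,d\mu\Big).$$
Dividing by $s$ and letting $s\downarrow0$ shows that $\mu((0,\infty))=0$. Hence $\mu=\delta_0$, a contradiction. □

The same argument shows that (8) is sharp for every admissible pair of parameter sequences.

**Theorem 3.** *Let $0\le\vartheta_n\le\vartheta<1/3$, let (S) hold, and let $\gamma>0$. For almost every $b\in\mathbb R$, the iterates of Algorithm 1 for $f_{\gamma+ib}$, started from $u_{-1}=u_0=v_0=1$, satisfy*
$$\limsup_{n\to\infty}\frac{\log|u_{n+1}-\xi^*|}{T_n}=-\gamma .$$

**Proof.** The function $\log(1+\lambda^2)/\log(1+\lambda)$ is positive on $(0,\infty]$, and its $\mu_n$-integral is at most $BQ_n/S_n\to0$. Hence $\mu_n\to\delta_0$, and we may use Lemma 7 with $I=\mathbb N$ and $\alpha=1$.

By (8), $h(s)\le\operatorname{Re}s$ in the open left half-plane. Together with Lemma 7, this shows that the subharmonic function $h^*(s)-\operatorname{Re}s$ is non-positive on $\mathbb C$. At the origin it is at least $h(0)=0$. By the maximum principle, it vanishes identically. Lemma 1 now gives $h(s)=\operatorname{Re}s$ almost everywhere on the line $\operatorname{Re}s=-\gamma$. □

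**Corollary 1.** *If $\sup\vartheta_n<1/3$, no predetermined positive stepsize sequence makes Algorithm 1 converge R-linearly to the solution of every problem satisfying Assumption 1, even if the rate may depend on the problem.*

**Proof.** By Theorem 2, such a sequence would satisfy (S). For each $\varepsilon>0$ there is $C_\varepsilon$ with $\log(1+\lambda)\le\varepsilon+C_\varepsilon\log(1+\lambda^2)$ for all $\lambda>0$. Thus $S_n\le\varepsilon n+o(S_n)$, and so $T_n=o(n)$. Theorem 3 then gives a problem with $\limsup|u_n-\xi^*|^{1/n}=1$. □

**Remark 1.** The proof of Theorem 2 uses the formula for $v_n$ in (9) only to obtain non-negative coefficients and (14). Both remain true if $v_n=\rho_n$ or $v_n=(1+\lambda_ns)\rho_n$. So (S) is also necessary for the regularized method of [9] and the extragradient method of [7], with any inertial factors $0\le\vartheta_n\le\vartheta<1$. The Popov method of [8] is covered directly, since $H_n=K$ in these examples.

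**Remark 2.** Restoring the stopping test does not affect Theorems 2 and 3. Each $v_n$ is a non-zero polynomial in $z$, so the test is met for at most countably many $z$.

## 5. Divergence for Inertial Factors above 1/3

Fix $\vartheta\in(1/3,1)$. We first prescribe a growing orbit, and then build a bifunction and stepsizes that produce it. The auxiliary notation in this section is independent of the previous two.

**Lemma 8.** *There are positive integers $J,\nu$ and vectors $x_n$, $n\ge-1$, in a Euclidean space, with*
$$x_{n+J+2}=2x_n,\qquad x_{J+2}=2^{-\nu}x_{J+1},$$
*such that the vectors $w_n=(1+\vartheta)x_{n-1}-\vartheta x_{n-2}-x_n$ satisfy*
$$\langle w_j,x_j\rangle>0\quad(1\le j\le J+2),\qquad\langle w_j,x_l\rangle\le0\quad(1\le j<l\le J+1).\tag{15}$$

**Proof.** *Choice of constants.* Take an integer $m>2/(3\vartheta-1)$ and put $R_l=(m-l)/(m+l+1)$. This is a decreasing convex function of $l\ge0$, and
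$$\Delta:=(1+\vartheta)R_0-\vartheta R_0R_1-1=\frac{(3\vartheta-1)m-2}{(m+1)(m+2)}>0 .$$
Fix $0<\sigma<\min\{\Delta,(1-\vartheta)(R_0-R_1)\}$. Define $a_0=0$, $a_1=1$ and
$$a_j=\big((1+\vartheta)R_0-\sigma\big)a_{j-1}-\vartheta R_0R_1a_{j-2},\qquad j\ge2 .$$
By induction, $a_j\ge(1+\Delta-\sigma)a_{j-1}$, so $a_j$ grows geometrically. Choose $\varepsilon>0$ with $j\varepsilon^2<\sigma a_{j-1}a_j$ for all $j\ge2$. Then choose $\nu\ge1$ with $(\vartheta2^\nu-2-\vartheta)\varepsilon^2>1$, and set $J=2^{\nu+1}+2$.

*The orbit.* In $\mathbb R^{J+m+1}$, let $b_*$ be the last coordinate vector. For $1\le j\le J$, let $b_j$ have $i$-th coordinate $\binom m{i-j}\binom{2m}m^{-1/2}$. Then $b_j\perp b_*$, and Vandermonde's identity gives
$$\langle b_j,b_{j+l}\rangle=\kappa_l:=\binom{2m}{m+l}\Big/\binom{2m}m\ge0 .$$
For $0\le l\le m$ we have $\kappa_{l+1}=R_l\kappa_l$ and $\kappa_{l+2}=R_lR_{l+1}\kappa_l$, while $\kappa_l=0$ for $l>m$. Set
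$$x_{-1}=2^\nu\varepsilon b_*,\qquad x_0=\varepsilon b_*,\qquad x_j=a_jb_j+(j-2)\varepsilon b_*\quad(1\le j\le J),$$
and extend by $x_{n+J+2}=2x_n$. In particular, $x_{J+1}=(J-2)\varepsilon b_*$ and $x_{J+2}=2\varepsilon b_*=2^{-\nu}x_{J+1}$.

*Inner products with the $b_l$.* We have $\langle w_1,b_l\rangle=-\kappa_{l-1}\le0$. Let $2\le j\le j+l\le J$. Then $\langle w_j,b_{j+l}\rangle=0$ if $l>m$, and otherwise
$$\langle w_j,b_{j+l}\rangle=\kappa_l(G_l-a_j),\qquad G_l=(1+\vartheta)a_{j-1}R_l-\vartheta a_{j-2}R_lR_{l+1}.$$
The recursion says that $G_0-a_j=\sigma a_{j-1}$. For $1\le l\le m$, convexity of $R_l$ gives
$$0\le R_0R_1-R_lR_{l+1}=R_1(R_0-R_l)+R_l(R_1-R_{l+1})\le2(R_0-R_l).$$
Since $a_{j-2}\le a_{j-1}$, we get $G_0-G_l\ge(1-\vartheta)(R_0-R_1)a_{j-1}>\sigma a_{j-1}$. Therefore
$$\langle w_j,b_j\rangle=\sigma a_{j-1},\qquad\langle w_j,b_{j+l}\rangle\le0\quad(l\ge1).$$

*Inner products with $b_*$.* Direct calculation gives
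$$\frac{\langle w_j,b_*\rangle}{\varepsilon}=\begin{cases}-(\vartheta2^\nu-2-\vartheta),&j=1,\\-(1+2\vartheta),&j=2,\\-(1-\vartheta),&3\le j\le J,\\ \vartheta,&j=J+1,\\ J-4,&j=J+2.\end{cases}$$
These numbers are negative for $j\le J$, and $\langle x_l,b_*\rangle\ge0$ for $l\ge2$. This proves the second part of (15). For the first part,
$$\langle w_1,x_1\rangle=-1+(\vartheta2^\nu-2-\vartheta)\varepsilon^2>0,\qquad\langle w_j,x_j\rangle\ge\sigma a_{j-1}a_j-j\varepsilon^2>0\quad(2\le j\le J).$$
The cases $j=J+1$ and $j=J+2$ follow from $\vartheta>0$ and $J\ge6$. □

**Theorem 4.** *Let $\vartheta_n\equiv\vartheta\in(1/3,1)$. There are a finite-dimensional space $\mathbb E=K$, a convex function $g:\mathbb E\to[0,\infty)$ with $g(0)=0$, and stepsizes satisfying*
$$\frac{c_1}{n+1}\le\lambda_n\le\frac{c_2}{n+1}\qquad\text{for some }c_1,c_2>0,$$
*with the following property. The bifunction*
$$f(u,v)=\langle u,v-u\rangle+g(v)-g(u)$$
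*is strongly monotone and satisfies Assumption 1 with $\gamma=1$, $L_1=L_2=1/2$ and $\xi^*=0$, but for suitable starting points the iterates of Algorithm 1 grow exponentially.*

**Proof.** The stated properties of $f$ hold for every such $g$, because
$$f(u,v)+f(v,u)=-\|u-v\|^2,\qquad f(u,w)-f(u,v)-f(v,w)=\langle u-v,w-v\rangle .$$

*A convex body.* Take the vectors of Lemma 8. For $j=1,\dots,J+1$ in turn, let $\hat x_j$ be $x_j$ multiplied by a sufficiently large power of $2$. Write $j'=\min\{j,J+1\}$. By (15), the powers can be chosen so that
$$\langle w_j,\hat x_{j'}\rangle>\max\{0,\langle w_j,\hat x_l\rangle\}\qquad(1\le j\le J+2,\ \ 1\le l\le J+1,\ \ l\ne j').$$
Indeed, the inequalities with $l>j'$ hold automatically, and those with $l<j'$ hold once the multiplier of $x_{j'}$ is large.

Let $\Pi$ be the convex hull of the points $\hat x_l$ and a sufficiently small closed ball about $0$. There is $\eta>0$ such that, whenever $1\le j\le J+2$ and $\|w-w_j\|\le\eta$,
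$$\langle w,\cdot\rangle\text{ attains its maximum over }\Pi\text{ at }\hat x_{j'},\qquad\frac23\le\frac{\langle w,x_j\rangle}{\langle w_j,x_j\rangle}\le\frac43.\tag{16}$$
Let $\Gamma$ be the Minkowski gauge of $2^{-i_0}\Pi$, where $i_0$ is a large integer. Then $\Gamma(x_j)=2^{i_j}$ for integers $i_1,\dots,i_{J+2}$ that tend to infinity with $i_0$.

*The function and the stepsizes.* Let $\Psi:[0,\infty)\to[0,\infty)$ be continuous, equal to zero on $[0,1]$, and affine with slope $i2^i$ on $[2^{i-1},2^i]$ for each $i\ge1$. It is convex and non-decreasing, and $\partial\Psi(2^i)\supset[i2^i,2i2^i]$. Put $g=\Psi\circ\Gamma$.

Write $n\ge1$ as $n=j+k(J+2)$ with $1\le j\le J+2$ and $k\ge0$, and set
$$\lambda_{n-1}=\frac{2\langle w_j,x_j\rangle}{3(i_j+k)4^{i_j}} .$$
Put $M=3\max_{-1\le j\le J+2}\|x_j\|$. Fix $i_0$ so large that all $i_j\ge1$ and all $\lambda_n\le\eta/M$. These stepsizes satisfy the stated bounds.

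*The iterates.* We claim that, whenever $\|v\|\le2^kM$,
$$x_n=\arg\min_{y\in\mathbb E}\big\{\lambda_{n-1}f(v,y)+\tfrac12\|x_n+w_n-y\|^2\big\}.\tag{17}$$
This is equivalent to $\zeta:=w_n/\lambda_{n-1}-v\in\partial g(x_n)$. Put $i=i_j+k$, so that $\Gamma(x_n)=2^i$. We have $\zeta=2^kw/\lambda_{n-1}$ with $\|w-w_j\|\le\eta$. By the second part of (16),
$$\tau:=\frac{\langle\zeta,x_n\rangle}{\Gamma(x_n)}=\frac32\,i2^i\,\frac{\langle w,x_j\rangle}{\langle w_j,x_j\rangle}\in\partial\Psi(2^i).$$
By the first part, $\langle\zeta,y\rangle\le\tau\Gamma(y)$ for all $y$. Hence
$$g(y)-g(x_n)\ge\tau\big(\Gamma(y)-\Gamma(x_n)\big)\ge\langle\zeta,y-x_n\rangle,$$
which proves (17).

Start from $u_{-1}=x_{-1}$, $u_0=x_0$ and $v_0=x_1$. Since $K=\mathbb E$, we have $H_n=\mathbb E$. Apply (17) with $v=x_{n-1}$ and with $v=x_n$. By induction,
$$\rho_{n-1}=x_n+w_n,\qquad v_{n-1}=u_n=x_n\ne0\qquad(n\ge1).$$
Thus $\|u_n\|$ doubles every $J+2$ iterations. □

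**Remark 3.** Identity (17) also holds for $v=\rho_{n-1}$. The same orbit is therefore produced by the inertial regularized algorithm of [9]. The bifunction satisfies the assumptions made there, and the stepsizes satisfy (T1) and (T2). So the bound $1/3$ in [9, Theorem 4.1] cannot be increased either.

## 6. Application to Variational Inequality Problems

Let $F:\mathbb E\to\mathbb E$ be $L$-Lipschitz and put $f(u,v)=\langle Fu,v-u\rangle$. Then (B2) holds with $L_1=L_2=L/2$, and (B3) is automatic. The operator $F$ is strongly pseudomonotone on $K$ exactly when $f$ is. With $P$ denoting metric projection, the iterative steps become
$$v_n=P_K(\rho_n-\lambda_nFv_{n-1}),\qquad u_{n+1}=P_{H_n}(\rho_n-\lambda_nFv_n),$$
where $\omega_{n-1}=Fv_{n-1}$. This is the method of [11, Corollary 2]. The smaller problem class admits no additional stepsize sequences.

**Corollary 2.** *Let $\lambda_n>0$ and $0\le\vartheta_n\le\vartheta<1/3$. Condition (S) is equivalent to strong convergence of Algorithm 1 to the solution, from all starting points, on any one of the following classes:*

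1. *all equilibrium problems satisfying Assumption 1;*
2. *all solvable variational inequalities with a Lipschitz operator that is strongly pseudomonotone on $K$;*
3. *all unconstrained variational inequalities in $\mathbb R^2$ with*
$$F=\begin{pmatrix}\gamma&-b\\b&\gamma\end{pmatrix},\qquad\gamma>0,\ b\in\mathbb R .$$

**Proof.** Each class contains the next. Theorem 1 gives sufficiency for the first class, and Theorem 2 gives necessity for the third. □

## 7. Examples

In this section, $\sup\vartheta_n<1/3$ and $\lambda_0=1$.

**Example 1** (Unbounded stepsizes that always work). Let $\lambda_n=n$ if $n$ is a cube, and $\lambda_n=n^{-1/2}$ otherwise. Then $Q_n=O(n^{1/3}\log n)$ and $S_n\sim2\sqrt n$. Hence (S) holds.

**Example 2** (Rare unit steps that fail). Fix an integer $M\ge1$. Let $\lambda_n=1$ if $n=(Mj)^2$ for an integer $j$, and $\lambda_n=n^{-1/2}$ otherwise. The unit steps have density zero, but
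$$\frac{Q_n}{S_n}\to\frac{\log2}{2M+\log2}>0 .$$
By Theorem 2, the iterates are unbounded for some $f_z$ with $\operatorname{Re}z>0$.

For large $M$, such a problem must be badly conditioned. Suppose that $L_1,L_2\le\kappa\gamma$. Replacing $(f,\lambda_n)$ by $(f/\gamma,\gamma\lambda_n)$ leaves the iterates unchanged and makes (7) valid with $C=C(1,\kappa,\kappa,\vartheta)$. Since $\log(1+\gamma^2)\le\gamma$, the exponent in (7) is then at most
$$-\big(2-C/M-o(1)\big)\gamma\sqrt n .$$
If $M\ge C$, the method converges on every such problem. Thus (S) stops being necessary once the condition number is bounded, even when the scale of the problem is unknown.

**Example 3** (The sequences tested in [11]). For constant inertia, $T_n=S_n/(1-\vartheta)$. In the sense of Theorems 1 and 3, the worst-case error is
$$\exp\Big(-\frac{\gamma+o(1)}{1-\vartheta}\,S_n\Big).$$
The table lists $S_n$ for the five sequences of [11, Table 5]. The iteration counts reported there happen to follow the order of these worst-case exponents.

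| $\lambda_n$ | Asymptotic value of $S_n$ | Iterations in [11] |
|---|---|---|
| $1/((n+1)\log(n+3))$ | $\log\log n$ | 2311 |
| $1/(n+1)$ | $\log n$ | 1254 |
| $\log(n+3)/(n+1)$ | $\frac12\log^2n$ | 662 |
| $1/\log(n+1)$ | $n/\log n$ | 442 |
| $1/\log\log(n+20)$ | $n/\log\log n$ | 434 |

For each of these sequences, constant inertia multiplies the leading exponent by $1/(1-\vartheta)$. The stepsizes $\lambda_n/(1-\vartheta)$ give the same exponent without inertia.

## 8. Conclusions

For inertial factors with supremum below $1/3$, condition (S) describes all predetermined positive stepsize sequences with which the inertial Popov method solves every problem satisfying Assumption 1. The leading worst-case exponent is exactly $\gamma T_n$, which is always $o(n)$. For each constant inertial factor in $(1/3,1)$, condition (S) remains necessary, but even (T1) and (T2) together are insufficient. We have not decided sufficiency at $\vartheta=1/3$. The stepsizes in Theorem 4 oscillate, so that theorem does not determine the largest admissible inertia for non-increasing stepsizes.

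## References

1. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
2. Popov, L.D. A modification of the Arrow–Hurwicz method for search of saddle points. *Math. Notes* **1980**, *28*, 845–848.
3. Lyashko, S.I.; Semenov, V.V. A new two-step proximal algorithm of solving the problem of equilibrium programming. In *Optimization and Its Applications in Control and Data Sciences*; Springer, 2016; pp. 315–325.
4. Kassay, G.; Hai, T.N.; Vinh, N.T. Coupling Popov's algorithm with subgradient extragradient method for solving equilibrium problems. *J. Nonlinear Convex Anal.* **2018**, *19*, 959–986.
5. Liu, Y.; Kong, H. The new extragradient method extended to equilibrium problems. *Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat.* **2019**, *113*, 2113–2126.
6. Khanh, P.D.; Vuong, P.T. Modified projection method for strongly pseudomonotone variational inequalities. *J. Glob. Optim.* **2014**, *58*, 341–350.
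7. Hieu, D.V. New extragradient method for a class of equilibrium problems in Hilbert spaces. *Appl. Anal.* **2018**, *97*, 811–824.
8. Hieu, D.V. Convergence analysis of a new algorithm for strongly pseudomontone equilibrium problems. *Numer. Algorithms* **2018**, *77*, 983–1001.
9. Hieu, D.V. New inertial algorithm for a class of equilibrium problems. arXiv:1710.06544.
10. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
11. ur Rehman, H.; Kumam, P.; Shutaywi, M.; Alreshidi, N.A.; Kumam, W. Inertial optimization based two-step methods for solving equilibrium problems with applications in variational inequality problems and growth control equilibrium models. *Energies* **2020**, *13*, 3292.
12. Shehu, Y. The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373.
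13. Wu, Y.; Zheng, W.; Cai, Y.; Luo, H. Accelerating min-max optimization via power-law stepsizes. arXiv:2606.01764.
14. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer, 2004.
15. Driscoll, T.A.; Toh, K.-C.; Trefethen, L.N. From potential theory to matrix iterations in six steps. *SIAM Rev.* **1998**, *40*, 547–578.
16. Attouch, H.; Cabot, A. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Math. Program.* **2020**, *184*, 243–287.
17. Afriat, S.N. The construction of utility functions from expenditure data. *Int. Econ. Rev.* **1967**, *8*, 67–77.
18. Ransford, T. *Potential Theory in the Complex Plane*; Cambridge University Press, 1995.
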